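# Single sourcing in the metric k-level capacitated facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what it costs to require that every client and every facility in the metric $k$-level capacitated facility location problem have a single supplier. Suppose that capacities are uniform within each level, do not decrease from level to level, and are at least the largest demand. Then any solution can be made single-sourced in polynomial time, with no new facilities, at most 5 times the connection cost, and loads at most 12 times the capacities. For unit demands and one integer capacity shared by all facilities, 3 times the connection cost suffices and no capacity is exceeded. In that case we also obtain a $(47+\varepsilon)$-approximation algorithm for the original problem. None of these constants depends on $k$.

**Keywords** Capacitated facility location problem · Single sourcing · Confluent flow · Approximation algorithm

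## 1 Introduction

An instance of the *$k$-level capacitated facility location problem* ($k$-CFLP) consists of a set $D=F_0$ of $n$ clients, disjoint sets $F_1,\dots,F_k$ of facilities, and a metric $c$ on their union. Client $j$ has demand $d_j>0$. Facility $i$ has opening cost $f_i$ and capacity $u_i$, and can be opened only once. We assume that the instance is feasible.

A *route* is a sequence $(j,i_1,\dots,i_k)$ with $j\in D$ and $i_t\in F_t$. A *routing* $x$ distributes the demand of each client over routes starting at that client. We write $x_{vw}$ for the amount on a *link* $(v,w)\in F_{t-1}\times F_t$, and $x(v)$ for the *load* of node $v$. The connection cost is $C(x)=\sum c_{vw}x_{vw}$. If $x_{vw}>0$, then $w$ is a *supplier* of $v$.

We call $x$ a *forest routing* if every facility has at most one supplier, and a *hierarchy* if the same holds for every client as well. The cheapest hierarchy is described by the following program.

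$$
\begin{aligned}
\min\quad & \sum_{(v,w)}c_{vw}x_{vw}+\sum_i f_iy_i\\
\text{s.t.}\quad & \sum_w x_{jw}=d_j, && j\in D,\\
& \sum_v x_{vi}=\sum_w x_{iw}, && i\in F_1\cup\dots\cup F_{k-1},\\
& \sum_v x_{vi}\le u_iy_i, && i\in F_1\cup\dots\cup F_k,\\
& x_{vw}\le z_{vw}\sum_j d_j,\quad \sum_{w'}z_{vw'}\le1, && \text{for all links }(v,w),\\
& x_{vw}\ge0,\quad y_i,z_{vw}\in\{0,1\}.
\end{aligned}
$$

The constraints involving $z$ express single sourcing. Deleting them gives the $k$-CFLP, whose optimal value we denote by OPT.

Without capacities, single sourcing is free, since shortest routes can be chosen to form a forest. With capacities, Du et al. (2010) solve the levels separately and join the solutions by a transportation problem for each client. Two clients of one facility may then continue to different suppliers. We ask whether this splitting is essential, and whether the price of removing it grows with $k$. The closest earlier results are as follows.

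- The *$k$-level uncapacitated problem*: Aardal et al. (1999) give a 3-approximation algorithm. Ageev et al. (2005) use the forest structure of optimal solutions to reduce the problem to one level. We use their path reduction.
- The *capacitated problem*: For $k=1$, Zhang et al. (2005) obtain the factor $3+2\sqrt2+\varepsilon$ by multiexchange local search (MLS), and Bansal et al. (2012) obtain $5+\varepsilon$. For general $k$, Du et al. (2010) obtain $k+2+\sqrt{k^2+2k+5}+\varepsilon$. We know of no published factor sublinear in $k$, even when all capacities are equal.
- *Single sourcing*: For $k=1$, the rounding of Shmoys and Tardos (1993) removes splitting at no cost and adds at most the largest demand to each load. Exact methods for a two-level model are studied by Tragantalerngsak et al. (2000).
- *Confluent flows*: A hierarchy is a confluent flow in a layered network. In a general network with equal node capacities and $m$ sinks, Chen et al. (2007) make any feasible flow confluent with congestion $1+\ln m$, disregarding cost. They also show that logarithmic congestion is necessary. When capacities do not decrease along arcs, polylogarithmic bounds are known (Shepherd et al. 2015; Golin et al. 2017). We borrow from these works the idea of treating capacity classes separately.

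We show that the triangle inequality reduces these logarithms to constants in a $k$-level network, while also keeping the cost within a constant factor.

1. Suppose that all facilities of level $t$ have capacity $U_t$, where $\max_jd_j\le U_1\le\dots\le U_k$. Then every solution can be turned into a hierarchy on its open facilities, with at most 5 times the connection cost and loads at most $12U_t$. Capacities may also differ within a level, provided each is at least every demand and every capacity on the earlier levels. The loads are then at most $64u_i$ (Theorem 3.4).
2. For unit demands and one common integer capacity, 3 times the connection cost suffices, with no overload (Theorem 3.2).
3. In the setting of item 2, the $k$-CFLP has a $(47+\varepsilon)$-approximation algorithm that respects the capacities (Theorem 3.6).

All algorithms run in polynomial time with $k$ part of the input. Section 4 shows that item 1 fails without the triangle inequality or the ordering of capacities, and that neither of its two factors can be replaced by 1.

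## 2 The algorithms

For a solution SOL, let $F^{\mathrm{SOL}}$ and $C^{\mathrm{SOL}}$ be its opening and connection costs. We need one result on the 1-CFLP. Its $\varepsilon$ terms come from the usual stopping rule for local search.

**Lemma 2.1** (Zhang et al. 2005) *For any fixed $\varepsilon>0$, the MLS algorithm finds in polynomial time a solution of the metric 1-CFLP such that, for every feasible solution* FEA,

$$
\begin{aligned}
F^{\mathrm{MLS}}&\le5F^{\mathrm{FEA}}+4C^{\mathrm{FEA}}+\varepsilon(F^{\mathrm{FEA}}+C^{\mathrm{FEA}}),\\
C^{\mathrm{MLS}}&\le(1+\varepsilon)(F^{\mathrm{FEA}}+C^{\mathrm{FEA}}).
\end{aligned}
$$

For a path $p=(i_1,\dots,i_k)$, let $c(p)$ be its length and $f(p)$ its total opening cost. For a routing $x$, put $f(x)=\sum_if_ix(i)$, and let $\mathrm{top}(x)$ be its vector of loads on the last level.

For nonnegative vectors $a,b$ on the nodes with equal sums, let $W(a,b)$ be the minimum cost of transporting $a$ to $b$. Since $c$ is a metric, $W$ depends only on $a-b$ and satisfies the triangle inequality. Also $W(d,\mathrm{top}(x))\le C(x)$. We sometimes move demand to another point before sending it to level 1. Connecting it directly costs no more.

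Let $Y$ be a set of facilities meeting every level. Give each facility of $Y\setminus F_k$ one supplier, namely the next facility on a shortest level-by-level path to $F_k$ within $Y$. This is the *shortest-route forest* of $Y$. Its roots lie in $F_k$, and every client has a shortest route through $Y$ that follows the forest.

We regard routings as flows in a network $N$. Each facility $i$ is a *facility arc* $(i^-,i^+)$ of length 0. Links enter $i^-$, leave $i^+$, and have their metric lengths. For each $i\in F_k$, an arc of length 0 leads from $i^+$ to a sink $\tau$.

A signed flow $h$ decomposes into weighted cycles and simple paths, with the paths leading from nodes of positive net outflow to nodes of negative net outflow. They traverse an arc forward only if $h>0$ on it, and backward only if $h<0$. Their total weighted length is $\sum c_{vw}|h_{vw}|$.

**Lemma 2.2** *Let $R$ be a simple path from a client $j$ to $\tau$. It may use arcs of $N$ in either direction, as well as edges of metric length between clients. Let $i_t$ be the first facility of level $t$ whose arc it uses. Then all these arcs are traversed forward, and the route $(j,i_1,\dots,i_k)$ is no longer than $R$. The last arc of $R$ is $(i_k^+,\tau)$.*

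*Proof* The facility arcs of level $t$ separate the clients from the later levels and from $\tau$. Hence the first crossings are forward and occur in the order $1,\dots,k$. The triangle inequality gives the length bound. Finally, the only neighbours of $i_k^+$ are $i_k^-$ and $\tau$. □

We call this route the *shortcut* of $R$. The first algorithm divides a routing into disjoint routes and a remainder made of small, mutually disjoint pieces.

**Algorithm 2.3**

**Input.** A routing $x$ with facility loads at most 1, and an objective $\omega=C+\theta f$ with $\theta\ge0$.

**Output.** Loaded lanes and a routing $x^R$ of the remaining demand.

**Step 1.** *Cancelling cycles.* While the arcs of $N$ with nonintegral flow contain an undirected cycle, push flow around it until an arc becomes integral. Use a direction that does not increase $\omega$. Call the result $\bar x$. Its nonintegral arcs form a forest. Each component of this forest minus $\tau$ has at most one nonintegral arc to $\tau$. The component, together with that arc if it exists, is a *branch*.

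**Step 2.** *Choosing lanes.* Let $Q$ be the polytope of arc vectors $g$ that satisfy $\lfloor\bar x\rfloor\le g\le\lceil\bar x\rceil$ and conserve flow at all nodes $i^\pm$. Choose a vertex $g$ minimizing $\omega$. In the *nearest variant*, first fix each arc into $\tau$ at the integer nearest to its value in $\bar x$, rounding $1/2$ down.

By total unimodularity, $g$ is integral. It therefore consists of facility-disjoint routes, called *lanes*, of which $g(j)$ start at client $j$. A facility on no lane is *free*.

**Step 3.** *Decomposing the difference.* Decompose $h=\bar x-g$ into paths, and cut at $\tau$ any path passing through it. There are no cycles, and each path lies in one branch. A path is

- a *transfer* if it joins two clients,
- an *exit* if it leads from a client to $\tau$,
- a *return* if it leads from $\tau$ to a client.

Let $H_1,H_2,H_3$ be the total weighted lengths of these three types. Let $r_j$ be the weight of exits starting at $j$, and $s_j$ the weight of returns ending at $j$.

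**Step 4.** *Routing the demand.* Send the weight of each exit along its shortcut. These routes form $x^R$. Move the weight of each transfer from its first client to its last. Client $j$ now holds $g(j)-s_j$ units. Put them on its lanes, at most one unit on each, leaving total spare room $s_j$.

The next algorithm handles a common bound on the loads.

**Algorithm 2.4**

**Input.** A routing $x$ with facility loads at most $U$.

**Output.** A forest routing $\hat x$.

**Step 1.** *Constructing lanes.* Divide demands and flows by $U$ and multiply distances by $U$. Run Algorithm 2.3 with $\theta=0$.

**Step 2.** *Merging the remainder.* For each branch containing an exit, take the facilities on the shortcuts of its exits. Reroute the demand of these exits along the shortest-route forest of that set. Output these routes and the loaded lanes, in the original units.

For growing capacities, we apply Algorithm 2.4 to blocks of levels. The connections between blocks stay fractional until all blocks have been treated, so the losses in different blocks do not multiply.

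**Algorithm 2.5**

**Input.** A routing $x$ and a partition of the levels $1,\dots,k$ into consecutive blocks $B_1,\dots,B_q$.

**Output.** A hierarchy.

**Step 1.** *Constructing a forest in each block.* Regard the nodes of the level preceding $B_s$ as clients, with their loads as demands. Let $x^s$ be the routing through $B_s$ induced by $x$. If $B_s$ has one level, put $\hat x^s=x^s$. Otherwise obtain $\hat x^s$ from Algorithm 2.4, with $U$ the largest load in $B_s$.

**Step 2.** *Contracting the trees.* Let $V_0=D$, and let $V_s$ be the set of roots with positive load in $\hat x^s$. For $v\in V_{s-1}$ and $w\in V_s$, let $\hat c_{vw}$ be the length of a shortest route from $v$ through $B_s$ along the tree of $w$.

Define a flow on the layers $V_0,\dots,V_q$ as follows. From $V_0$ to $V_1$, follow $\hat x^1$. For $s>1$, transport $\mathrm{top}(\hat x^{s-1})$ optimally to $\mathrm{top}(x^{s-1})$, and then follow $\hat x^s$, dividing proportionally at each intermediate point.

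Let $P_{vw}$ be the fraction of the load of $v$ that this flow sends to $w$. For the Markov chain $P$ started at $w$, let $\pi(w,a)$ be the probability of visiting $a$, with $\pi(w,w)=1$. Let $\gamma(w)$ be its expected $\hat c$-length to $V_q$.

**Step 3.** *Choosing suppliers.* Perform the following round for $r=0,\dots,q-1$. Let $L_v$ be the load brought to $v\in V_r$ by the choices already made, and put $\Lambda_r=\max_{v\in V_r} L_v$. For $e=(v,w)\in V_r\times V_{r+1}$ and $a\in V_s$ with $s>r$, put

$$
\xi_e=P_{vw},\qquad A_{ae}=\frac{L_v\,\pi(w,a)}{2^{s-r}\Lambda_r}.
$$

Initially all these nodes $a$ are *active*. While $\Phi=\{e:0<\xi_e<1\}$ is nonempty, do the following.

1. Deactivate, for the rest of the round, every $a$ with $\sum_{e\in\Phi}A_{ae}(1-\xi_e)\le1$.
2. Minimize $\sum_{v,w}L_v(\hat c_{vw}+\gamma(w))\xi_{vw}$ over $\xi_e\in[0,1]$, $e\in\Phi$. Keep the other variables fixed, keep $\sum_w\xi_{vw}=1$ for all $v$, and keep $(A\xi)_a$ unchanged for all active $a$. Replace $\xi$ by an optimal vertex.

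At the end of the round, $v$ chooses the node $w$ with $\xi_{vw}=1$.

**Step 4.** *Expanding the trees.* If $v$ chose $w$, its supplier is the first facility on the route defining $\hat c_{vw}$. Facilities other than roots keep their suppliers from Step 1.

The last algorithm decides which facilities to open. It calls MLS only once.

**Algorithm 2.6**

**Input.** A $k$-CFLP instance with unit demands and a common integer capacity $u$.

**Output.** A feasible solution ALG.

**Step 1.** *Opening lanes.* Divide demands and capacities by $u$ and multiply distances by $u$. By minimum-cost flow, find a routing $x$ in multiples of $1/u$ that minimizes $\omega=C+f/4$ subject to facility loads at most 1. Run the nearest variant of Algorithm 2.3, with path weights in multiples of $1/u$. Open and load the lanes. The demands $r_j$ remain to be served.

**Step 2.** *Solving a one-level instance $S$.* Give client $j$ the demand $r_j$, and create two kinds of facilities.

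- At each client $j$ with $s_j>0$, place a *spare facility* of capacity $s_j$ and cost 0.
- For each free $i\in F_1$ and each $\lambda\in\{1/u,\dots,n/u\}$, find a path $p=p(i,\lambda)$ of free facilities that starts at $i$ and minimizes $29f(p)+\frac73\lambda c(p)$, if one exists. Create a *path facility* with capacity $n/u$, cost $f(p)$, and distance $c_{ji}+c(p)$ from client $j$.

The instance is metric, since each path facility can be attached to $i$ by a pendant edge. Run MLS with opening costs multiplied by 12. Send the demand assigned to the spare facility at $j$ through the spare room on the lanes of $j$.

**Step 3.** *Opening a forest.* Open the set $Y$ of facilities on the selected paths. Let $\rho_j$ be the demand of $j$ assigned to path facilities. Route it tentatively along the shortest-route forest of $Y$, on a route of length $\ell_j$. Write the load of each root $i$ as $m_i/2+\eta_i$, with $m_i$ an integer and $0\le\eta_i<1/2$. Withdraw $m_i/2$ units from its tree. Let $\rho'_j\le\rho_j$ be the amount withdrawn from client $j$.

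**Step 4.** *Serving the withdrawn demand.* Gather this demand at the positions of the roots. By one minimum-cost flow computation, find $m_i$ routes from the position of each root $i$ through free facilities of levels $1,\dots,k$. All these routes must be facility-disjoint, and a route costs half its length plus the opening costs of its facilities. Open these routes and send $1/2$ along each.

## 3 Analysis

**Lemma 3.1** *Both variants of Algorithm 2.3 are well defined and use only facilities used by $x$. Moreover:*

(a) *$\omega(g)\le\omega(\bar x)$ in the ordinary variant, and $\omega(g)\le2\omega(\bar x)$ in the nearest variant.*

(b) *$H_1+H_2+H_3\le C(\bar x)+C(g)$.*

(c) *The routing $x^R$ uses only free facilities, $x^R(i)\le\bar x(i)$ for every facility $i$, and $C(x^R)\le H_2$.*

(d) *Shortcuts from different branches are facility-disjoint. Those from one branch end at the same facility and have total weight less than 1. In the nearest variant, this weight is at most $1/2$.*

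*Proof* Cycle cancelling keeps every arc between the floor and the ceiling of its original value. Thus no new facility is used and facility loads stay at most 1.

The net outflow of $h$ at client $j$ is $d_j-g(j)$. If it is positive, paths only start at $j$, and $j$ is left with $g(j)$ units. Otherwise paths only end at $j$, and the transfers raise its amount to $g(j)-s_j$. This justifies Step 4 and shows that $r_js_j=0$.

The first part of (a) holds because $\bar x\in Q$. For the second, write $\bar x$ as the expectation of a random integral point of $Q$. If a branch has an arc into $\tau$, that arc takes its prescribed value with probability at least $1/2$. Since $\omega$ has nonnegative coefficients, some outcome with this value costs at most twice as much as $\bar x$ on the branch. Each constraint of $Q$ involves nonfixed coordinates from at most one branch. We may therefore choose such an outcome separately for each branch. On a branch with no arc into $\tau$, choose a cheapest outcome. This proves (a).

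Part (b) follows from $|h|\le\bar x+g$.

By Lemma 2.2, a shortcut uses a facility $i$ only if its exit crosses $i$ forward. Then $h(i)>0$, so $g(i)=0$ and $x^R(i)\le h(i)=\bar x(i)$. The same lemma gives $C(x^R)\le H_2$. This proves (c).

A facility arc belongs to at most one branch. All exits of a branch use its unique arc into $\tau$, and their total weight is the value of $h$ on that arc. This gives (d). □

**Theorem 3.2** *Let $x$ be a routing with facility loads at most $U$. Algorithm 2.4 returns a forest routing $\hat x$, on facilities used by $x$, with facility loads at most $U$ and*

$$
C(\hat x)\le3C(x),\qquad C(\hat x)+W(\mathrm{top}(\hat x),\mathrm{top}(x))\le5C(x).\tag{1}
$$

*If demands are unit and $U$ is an integer, a hierarchy on these facilities with loads at most $U$ and connection cost at most $3C(x)$ can be found in polynomial time.*

*Proof* Work in the units where $U=1$. By Lemma 3.1, the lanes and the trees of the different branches are mutually facility-disjoint, and each carries at most one unit. Hence $\hat x$ is a forest routing with the required loads.

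For $i\in F_k$, let $\sigma(i)$ be the spare room on the lane ending at $i$, or 0 if there is no such lane. Let $Z$ be the sum, over the lanes, of spare room times length. The loaded lanes cost $C(g)-Z$, so

$$
C(\hat x)\le C(g)-Z+H_1+H_2.\tag{2}
$$

Let $h^+$ and $h^-$ be the positive and negative parts of $h$ on the arcs into $\tau$, viewed as vectors on $F_k$. Step 2 of Algorithm 2.4 does not change where the shortcuts end. Thus

$$
\mathrm{top}(\hat x)=\mathrm{top}(g)-\sigma+h^+,\qquad
\mathrm{top}(\bar x)=\mathrm{top}(g)+h^+-h^-.
$$

The returns transport $h^-$ to the vector $(s_j)$ at cost at most $H_3$. The lanes transport $(s_j)$ to $\sigma$ at cost at most $Z$. Hence

$$
W(\mathrm{top}(\hat x),\mathrm{top}(\bar x))=W(h^-,\sigma)\le H_3+Z.\tag{3}
$$

Adding (2) and (3) and applying Lemma 3.1, we get

$$
C(\hat x)+W(\mathrm{top}(\hat x),\mathrm{top}(\bar x))\le2C(g)+C(\bar x)\le3C(x).
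$$

Since $x$ and $\bar x$ route the same demands, $W(\mathrm{top}(\bar x),\mathrm{top}(x))\le C(\bar x)+C(x)\le2C(x)$. This proves (1).

For the last statement, keep the forest and reassign the clients to its trees. Allow $U$ clients per tree, and charge each client its shortest route along that tree. This transportation problem has a fractional solution of cost at most $C(\hat x)$, and hence an integral one. No facility carries more than its root. □

Step 3 of Algorithm 2.5 is analysed by the counting argument of Beck and Fiala (1981), in the one-sided form of Karp et al. (1987). Let $S_0=\max_jd_j$, and let $S_s$ be the largest load of $x$ in $B_s$. Define

$$
E_0=0,\qquad E_{s+1}=4E_s+2S_s.\tag{4}
$$

**Lemma 3.3** *Algorithm 2.5 returns in polynomial time a hierarchy, on facilities used by $x$, of connection cost at most $5C(x)$. A facility $i$ in block $B_s$ has load at most $S_s+E_s$. If $B_s$ has one level, its load is at most $x(i)+E_s$.*

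*Proof* By the triangle inequality and (1), the flow of Step 2 has $\hat c$-cost at most

$$
\sum_s\bigl(C(\hat x^s)+W(\mathrm{top}(\hat x^s),\mathrm{top}(x^s))\bigr)\le5\sum_sC(x^s)=5C(x).
$$

Its loads on $V_s$ are at most $S_s$. For a block with one level, they are those of $x$.

During round $r$, consider the flow that follows the earlier choices up to $V_r$, then follows $\xi$, and then follows $P$. At the start of round 0 this is the flow of Step 2, and each later round starts with the flow left by the preceding one. Its cost is a constant plus the objective in Step 3, so it never increases. Its load at $a\in V_s$, for $s>r$, is $2^{s-r}\Lambda_r(A\xi)_a$.

We check that each iteration makes progress. The chain visits exactly one node of each layer, so every column of $A$ has sum at most $\sum_{s>r}2^{r-s}<1$. Let $m$ be the number of nodes of $V_r$ having a variable in $\Phi$. The fractional variables of each such node sum to 1. After deactivation, the number of active nodes is therefore at most

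$$
\sum_a\sum_{e\in\Phi}A_{ae}(1-\xi_e)<\sum_{e\in\Phi}(1-\xi_e)=|\Phi|-m.
$$

The linear program thus has fewer than $|\Phi|$ nontrivial equations. At a vertex, at least one more variable is integral. This gives the running time.

The value $(A\xi)_a$ is unchanged while $a$ is active. Afterwards it increases by at most 1 in total, by the deactivation rule. Hence round $r$ adds at most $2^{s-r}\Lambda_r$ to the load of any node of $V_s$ with $s>r$, and leaves the other loads unchanged.

Recurrence (4) is equivalent to $E_s=\sum_{r<s}2^{s-r}(S_r+E_r)$. By induction on $s$, the total increase at a node of $V_s$ is at most $E_s$, and $\Lambda_s\le S_s+E_s$.

Step 4 produces a hierarchy whose connection cost equals the final $\hat c$-cost. Every facility carries at most the load of the root of its tree in its block. The load bounds follow. □

**Theorem 3.4** *Let $x$ be any routing. Let $M_0\le M_1\le\dots\le M_k$ satisfy $d_j\le M_0$ for all $j\in D$ and $x(i)\le M_t$ for all $i\in F_t$. In polynomial time one can find a hierarchy $\tilde x$, on facilities used by $x$, with $C(\tilde x)\le5C(x)$ and with either one of the following guarantees:*

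(a) *$\tilde x(i)\le12M_t$ for all $t\ge1$ and $i\in F_t$;*

(b) *$\tilde x(i)\le x(i)+63M_{t-1}$ for all $t\ge1$ and $i\in F_t$.*

*Proof* (a) Form the blocks greedily. If $B_s$ starts at level $t$, put $a_s=M_t$ and include all following levels $t'$ with $M_{t'}\le8a_s$. Then $S_0\le a_1$ and $S_s\le8a_s$. For $1\le s<q$ we also have $S_s\le a_{s+1}$ and $8a_s<a_{s+1}$.

We claim that $E_s\le4a_s$. Indeed, $E_1\le2a_1$, and inductively

$$
E_{s+1}\le16a_s+2a_{s+1}\le4a_{s+1}.
$$

By Lemma 3.3, the loads on a level $t\in B_s$ are at most $12a_s\le12M_t$. This argument only requires the facility loads of $x$ in each block to be at most the value of $M$ at the block's last level.

(b) Form groups of levels in the same way, with 48 in place of 8. Let $t_b$ be the first level of group $b$, and put $a_b=M_{t_b}$. Split each group into its first level and, if nonempty, the rest. Use these parts as the blocks.

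If $B_s=\{t_b\}$, write $\alpha_b=E_s$ and $\beta_b=E_{s+1}$. By (4),

$$
\alpha_1\le2M_0,\qquad \beta_b\le4\alpha_b+2a_b,\qquad \alpha_{b+1}\le4\beta_b+2M_{t_{b+1}-1}.
$$

The last inequality also holds if group $b$ has only one level, since then $\alpha_{b+1}=\beta_b$. We have $\beta_1\le10a_1$. If $\beta_b\le15a_b$, then

$$
\beta_{b+1}\le16\beta_b+10a_{b+1}\le240a_b+10a_{b+1}\le15a_{b+1}.
$$

Thus $\beta_b\le15a_b$ for every $b$, and consequently $\alpha_b\le62M_{t_b-1}$. By Lemma 3.3, a facility $i$ of level $t_b$ has load at most $x(i)+62M_{t_b-1}$. A facility on any other level $t$ of group $b$ has load at most $48a_b+15a_b\le63M_{t-1}$. □

Item 1 of the introduction follows by taking $M_0=\max_jd_j$ and letting $M_t$ be the largest capacity on level $t$.

We now turn to Algorithm 2.6, working in the units of its Step 1. Let SOL be any feasible solution. Replacing its routing by a cheapest one on the same facilities, we may assume that its routing $x^*$ is in multiples of $1/u$.

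**Lemma 3.5** *The instance $S$ has a feasible solution* FEA *with*

$$
29F^{\mathrm{FEA}}+\tfrac73C^{\mathrm{FEA}}\le29F^{\mathrm{SOL}}+7\bigl(C^{\mathrm{SOL}}+C(g)+H_1\bigr).
$$

*Proof* Start with the signed flow $x^*-g$. For each transfer from $j$ to $j'$, add the same weight on a direct edge from $j'$ to $j$. The net outflow at each client $j$ is now $r_j-s_j$. The total weighted length is at most

$$
\Gamma=C^{\mathrm{SOL}}+C(g)+H_1.
$$

Decompose this flow in multiples of $1/u$. Keep the paths that start at clients, and stop each one if it reaches $\tau$. Since $r_js_j=0$, weight $r_j$ starts at $j$, and weight at most $s_j$ ends there. Assign a path ending at a client to that client's spare facility. This respects the spare capacities and costs at most the weighted length of the path.

Replace each path ending at $\tau$ by its shortcut. A facility $i$ on the shortcut satisfies $x^*(i)>g(i)$, so it is free and is open in SOL. Reroute this demand along the shortest-route forest of these facilities. No route becomes longer.

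We finish with the path reduction of Ageev et al. (2005). Consider a tree with load $\lambda>0$. Let $p'$ be its shortest path from level 1 to the root, and let $i$ be the first facility of $p'$. If client $j$ has a route of length $\ell$ in this tree, then $c(p')\le\ell$ and $c_{ji}\le\ell+c(p')$. Hence $c_{ji}+c(p')\le3\ell$.

Assign all demand of the tree to the path facility $p(i,\lambda)$. By the choice of that path, its contribution to $29F^{\mathrm{FEA}}+\frac73C^{\mathrm{FEA}}$ is at most $29f(p')$ plus 7 times the connection cost in the tree. The paths $p'$ of different trees are disjoint and open in SOL. Summing over the trees and the spare facilities gives at most $29F^{\mathrm{SOL}}+7\Gamma$. □

**Theorem 3.6** *Suppose that demands are unit and all facilities have the same integer capacity. For any fixed $\varepsilon>0$, Algorithm 2.6 runs in polynomial time and returns a feasible solution such that, for every feasible solution* SOL,

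$$
F^{\mathrm{ALG}}+C^{\mathrm{ALG}}\le(1+\varepsilon)\bigl(39F^{\mathrm{SOL}}+47C^{\mathrm{SOL}}\bigr).
$$

*Proof* Let $F^S$ and $C^S$ be the costs of the solution found in Step 2, with the original opening costs. Lemma 2.1, applied with opening costs multiplied by 12, gives

$$
F^S+2C^S\le(1+\varepsilon)\bigl(29F^{\mathrm{FEA}}+\tfrac73C^{\mathrm{FEA}}\bigr).\tag{5}
$$

We next exhibit a fractional solution to the flow problem of Step 4. For each $j$ with $\rho'_j>0$, send $2\rho'_j$ units from the position of its root to $j$. Continue along the routes of $j$ in $x^R$, scaled by $2\rho'_j/r_j\le2$. Root $i$ sends exactly $m_i$ units.

By Lemma 3.1(c) and (d), this flow uses only free facilities, and its load at a facility $v$ is at most $2x^R(v)\le\min\{1,2\bar x(v)\}$. By flow integrality, the routes required in Step 4 exist, and their cost is at most

$$
\sum_j\rho'_j\ell_j+H_2+2f(\bar x).\tag{6}
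$$

A facility on a lane carries at most 1. A free facility carries less than $1/2$ from Step 3 and at most $1/2$ from Step 4. Hence ALG is feasible.

Opening and using the lanes, together with the transfers, costs at most $f(g)+C(g)+H_1$. Opening $Y$ costs at most $F^S$. Routing the demand left in Step 3 and gathering the withdrawn demand together cost at most $\sum_j\rho_j\ell_j$. This last sum, plus the cost of reaching the spare facilities, is at most $C^S$. Adding (6), we obtain

$$
F^{\mathrm{ALG}}+C^{\mathrm{ALG}}\le f(g)+C(g)+H_1+H_2+2f(\bar x)+F^S+2C^S.
$$

By (5), Lemma 3.5 and Lemma 3.1,

$$
\begin{aligned}
\frac{F^{\mathrm{ALG}}+C^{\mathrm{ALG}}}{1+\varepsilon}
&\le8\bigl(C(g)+H_1+H_2\bigr)+f(g)+2f(\bar x)+29F^{\mathrm{SOL}}+7C^{\mathrm{SOL}}\\
&\le16\omega(g)+8\omega(\bar x)+29F^{\mathrm{SOL}}+7C^{\mathrm{SOL}}\\
&\le40\omega(\bar x)+29F^{\mathrm{SOL}}+7C^{\mathrm{SOL}}.
\end{aligned}
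$$

Finally, $\omega(\bar x)\le\omega(x^*)\le C^{\mathrm{SOL}}+F^{\mathrm{SOL}}/4$, which gives the bound. The instance $S$ has at most $n+n|F_1|$ facilities, and the other steps are flow and shortest-path computations. □

**Corollary 3.7** *Suppose that demands are unit and every facility of level $t$ has the same integer capacity $U_t$. For any fixed $\varepsilon>0$, the following can be computed in polynomial time.*

(a) *If all $U_t$ are equal: a feasible solution of cost at most $(47+\varepsilon)\mathrm{OPT}$, and a feasible hierarchy of cost at most $(141+\varepsilon)\mathrm{OPT}$.*

(b) *If $U_1,\dots,U_k$ consists of $q$ runs of equal values: a feasible solution of cost at most $(94+\varepsilon)q\,\mathrm{OPT}$.*

(c) *If $U_1\le\dots\le U_k$: a hierarchy with loads at most $12U_t$ and cost $O(\min\{k,\,1+\log(U_k/U_1)\})\,\mathrm{OPT}$.*

*Proof* Part (a) follows from Theorems 3.6 and 3.2.

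For (b), we join solutions as in Du et al. (2010), with runs in place of levels. Each run, together with the original clients, is an instance of optimal value at most OPT. Solve it by Theorem 3.6 and take an optimal integral routing on the opened facilities. Each client follows its $q$ routes in order. The triangle inequality through the client shows that joining them at most doubles the sum of their lengths.

For (c), form the blocks in the proof of Theorem 3.4(a) with $M_0=1$ and $M_t=U_t$. There are at most $\min\{k,\,1+\log_8(U_k/U_1)\}$ of them. Raise all capacities in each block to that of its last level, and apply (b). Then run Algorithm 2.5 on these blocks. The last sentence of the proof of Theorem 3.4(a) gives the load bound. □

## 4 Discussions

Some ordering of the capacities is needed for a bounded overload. If level 1 has one facility of capacity $n$ and level 2 has $n$ facilities of capacity 1, every hierarchy sends all $n$ unit demands to one facility of level 2.

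An increase in cost and the triangle inequality are both needed, even for equal capacities. We use a binary tree, a familiar kind of example for confluent flows. Put its root on level 1 and its leaves on level $k$. Attach two unit clients to the root. Attach one unit client to every other tree node, through a private chain of facilities on the earlier levels. All capacities are 2. The links just described have length 1, and all other distances are 2.

Sending one unit from each tree node to each child gives a feasible routing of cost $kn$. A hierarchy of this cost uses only links of length 1. Its loads along the chain of suppliers starting at the root are then $2,3,\dots,k+1$. If the other distances are made sufficiently large, in violation of the triangle inequality, the same overload is forced for any prescribed cost factor.

When capacities increase, some overload is needed at any cost. The argument is essentially that of de Bruijn and Erdős (1949) for points on a circle. Take $n=(2k)!$ unit clients, and give level $t$ exactly $2k-t$ facilities of capacity $n/(2k-t)$. Suppose that a hierarchy has loads at most $\beta$ times the capacities, and that its $m\le k$ trees carry $b_1\ge\dots\ge b_m>0$.

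Every $b_p$ is at most $\beta n/k$. If $v=m+p-1\ge k$, then at most $p-1$ trees use more than one facility of the level with $v$ facilities, so $b_p\le\beta n/v$. Summing over $p$,

$$
1\le\beta\sum_{v=m}^{2m-1}\frac1{\max\{k,v\}}\le\beta\sum_{v=k}^{2k-1}\frac1v.
$$

The second inequality holds because increasing $m<k$ by one removes a term $1/k$ and adds two terms larger than $1/(2k)$. As $k$ grows, the last sum tends to $\ln2$. Thus the best overload factor attainable with a constant cost factor, in the setting of Theorem 3.4(a), lies between $1/\ln2\approx1.44$ and 12.

Besides closing this gap, two questions remain. Theorem 3.4 compares a facility with all nodes on the earlier levels. We do not know whether constant bounds persist when capacities are only required not to decrease along each route in use. We also do not know whether the factor $1+\log(U_k/U_1)$ in Corollary 3.7(c), which comes from choosing the facilities to open, can be removed.

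## References

Aardal KI, Chudak FA, Shmoys DB (1999) A 3-approximation algorithm for the k-level uncapacitated facility location problem. Inf Process Lett 72:161–167

Ageev A, Ye Y, Zhang J (2005) Improved combinatorial approximation algorithms for the k-level facility location problem. SIAM J Discrete Math 18:207–217

Bansal M, Garg N, Gupta N (2012) A 5-approximation for capacitated facility location. In: Proceedings of ESA 2012, pp 133–144

Beck J, Fiala T (1981) "Integer-making" theorems. Discrete Appl Math 3:1–8

Chen J, Kleinberg RD, Lovász L, Rajaraman R, Sundaram R, Vetta A (2007) (Almost) tight bounds and existence theorems for single-commodity confluent flows. J ACM 54(4), Article 16

de Bruijn NG, Erdős P (1949) Sequences of points on a circle. Proc K Ned Akad Wet 52:14–17

Du D, Wang X, Xu D (2010) An approximation algorithm for the k-level capacitated facility location problem. J Comb Optim 20:361–368

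Golin MJ, Khodabande H, Qin B (2017) Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems. In: Proceedings of ISAAC 2017, Article 41

Karp RM, Leighton FT, Rivest RL, Thompson CD, Vazirani UV, Vazirani VV (1987) Global wire routing in two-dimensional arrays. Algorithmica 2:113–129

Shepherd FB, Vetta A, Wilfong GT (2015) Polylogarithmic approximations for the capacitated single-sink confluent flow problem. In: Proceedings of FOCS 2015, pp 748–758

Shmoys DB, Tardos É (1993) An approximation algorithm for the generalized assignment problem. Math Program 62:461–474

Tragantalerngsak S, Holt J, Rönnqvist M (2000) An exact method for the two-echelon, single-source, capacitated facility location problem. Eur J Oper Res 123:473–489

Zhang J, Chen B, Ye Y (2005) A multiexchange local search algorithm for the capacitated facility location problem. Math Oper Res 30:389–403
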